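\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\KL}{\operatorname{KL}}

\title{Optimal Elicitation of the Plurality Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

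\begin{abstract}
We determine how many voters are needed to estimate the plurality matrix of a population when each voter answers at most $\lambda$ pairwise comparisons. The degree-$k$ entries of this matrix are the winning probabilities in all $k$-subsets of $m$ alternatives. For fixed $k$ and $\lambda\le m$, the chain and ranking protocols of Ouaguenouni et al.\ estimate them to accuracy $\varepsilon$ with confidence $1-\delta$ using order $(m\log(2\lambda)/\lambda)^k\,\varepsilon^{-2}\log(m/\delta)$ voters. We prove that, for $\lambda\ge k-1$ and $\varepsilon\le 2^{-k-2}$, the optimal order over all protocols is
$(m/\lambda)^k\,\varepsilon^{-2}\log(m/\delta)$.
If the questions put to a voter may not depend on the answers of other voters, the optimal order is larger by exactly one factor $\log(2\lambda)$. We also find the optimal number of voters for $\lambda>m$ and the optimal total number of comparisons. The main tool is a protocol that matches the guarantee of ranking $r$ alternatives per voter while asking $O(r)$ comparisons instead of $\Theta(r\log r)$. Its constants are absolute, and it makes no assumption on preferences.
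\end{abstract}

\section{Introduction}

A platform that runs a public consultation may want to report which proposals divide its participants, in addition to which ones they support. Ouaguenouni, Garrido-Lucero, Grandi, Hidalgo, and Tydrichova~\cite{source} identified the aggregate information that this requires. Their \emph{plurality matrix} gives the share of voters whose favorite in a set $S$ is $a$, for all $S$ and $a\in S$. They showed that rank variance and divisiveness are determined by the sets of size at most $3$, that pairs do not suffice, and that higher moments of the rank call for larger sets.

This information has to be collected from people who answer only a limited number of questions. The elicitation theorem of~\cite{source} analyzes two ways of doing so: asking a voter for the winner of one set, or asking for a ranking of $r$ alternatives and deducing the winners of all their subsets. It gives a trade-off between the number of voters and the number of comparisons per voter. It does not say whether other protocols do better. They do, and the following example indicates where the saving lies.

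\textbf{Earlier voters reveal which comparisons are worth asking.} Suppose that two proposals are near duplicates, so that every voter ranks them consecutively. Their relative order never follows by transitivity from other answers. Sorting is sure to compare them, but it spends about $\log r$ comparisons per alternative to find out which alternatives are consecutive. Once a few voters have exposed the duplicates, one question to each later voter is enough. In a general population the close pairs change from voter to voter, and there is no fixed list of duplicates to discover. We show that the logarithmic cost of sorting can nevertheless be removed for every population.

\textbf{Contributions.} We replace the trade-off of~\cite{source} by the optimal one, up to factors that depend only on the size $k$ of the sets.
\begin{itemize}[leftmargin=*]\setlength\itemsep{0pt}
\item We show that, for any weights on the subsets of $n$ alternatives, $O(n\log(1/\eta))$ comparisons determine a voter's winner in all but an expected fraction $\eta$ of the weight (Theorem~\ref{thm:certify}).
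\item We give a protocol that needs as few voters as $r$-rankings, up to an absolute constant, with $O(r)$ comparisons per voter (Theorem~\ref{thm:linear}). At a given load $\lambda\le m$, this divides the number of voters in~\cite{source} by order $\log^k(2\lambda)$.
\item We prove matching lower bounds on the number of voters and on the total number of comparisons. They hold for all protocols and are tight jointly in the number of alternatives, the load, the accuracy, and the confidence (Theorem~\ref{thm:main}).
\item We solve the same problem for \emph{static} protocols, in which no interview depends on another. They lose exactly one logarithmic factor in the total number of comparisons (Theorem~\ref{thm:main}).
\end{itemize}

\textbf{Related work.} Three lines of research bear on these results: elicitation from short interviews, comparison algorithms, and sampling methods.
First, the closest work is~\cite{source}, whose bounds are the best we know of for this problem. Bentert and Skowron~\cite{bentert} and Halpern et al.~\cite{halpern} study which voting rules can be computed from rankings of small subsets. Chierichetti et al.~\cite{rum23,rum24} study the fitting and learning of random utility models from winning distributions on small sets. Few comparisons per voter have also been studied under linear utilities~\cite{ge} and heterogeneous Bradley--Terry models~\cite{aiyer}. Our hard profiles hide parities among otherwise independent signs, as do Simchowitz et al.~\cite{simchowitz} for bandits. The static bound uses the idea of Halpern et al.~\cite[Lemma~1]{halpern} of encoding a parity in the order of two consecutive alternatives.
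Second, finding the winners of a given list of sets in one ranking is the \emph{set-maxima} problem. We use the algorithm of Goddard et al.~\cite{gkks} as a subroutine. Restricting a set to the highest interval of ranks that it meets is a standard step there~\cite{barnoy}. Our task differs because the number of sets may be exponential while the number of comparisons must stay linear. Resolving a sample, inferring a constant fraction of the rest, and repeating is the strategy of Kane et al.~\cite{kane} in active learning.
Third, our analysis uses the leave-one-out argument for stable compression~\cite{gartner,bousquet}, multiplicative reweighting~\cite{clarkson,freund}, and multilevel Monte Carlo estimation~\cite{giles}. A relative of the last method is applied to preference data in~\cite{aiyer}.

\section{The Model}\label{sec:model}

This section recalls the setting of~\cite{source} and defines the class of protocols over which we optimize.

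Let $\calA$ be a set of $m$ alternatives. A \textbf{profile} $\pi$ is a distribution on the strict rankings of $\calA$, and a \textbf{voter} is a ranking $\succ$ drawn from $\pi$. The \textbf{winner} of a set is its best element under $\succ$, and rank $1$ is the best rank. We write $[n]=\{1,\dots,n\}$, and $\log$ is in base $2$.

\begin{definition}[\cite{source}]
The \textbf{plurality matrix} of $\pi$ has the entries $p_S(a):=\Pr_\pi[a\text{ is the winner of }S]$, for $a\in S\subseteq\calA$ and $|S|\ge2$. The \textbf{degree} of an entry is $|S|$. There are $Q_k:=k\binom mk$ entries of degree~$k$.
\end{definition}

\begin{definition}
A \textbf{protocol} has access to $N$ independent voters. At each step it asks one of them to compare two alternatives, where the voter and the pair are chosen from a random seed and all earlier answers. Its \textbf{load} is the largest number of questions that one voter can receive. Its \textbf{budget} $B$ is the largest possible total number of questions. It is \textbf{static} if the questions put to each voter depend only on the seed and on that voter's own answers.
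\end{definition}

\begin{definition}
A protocol \textbf{$(\varepsilon,\delta)$-estimates} a collection of entries if, for every profile, with probability at least $1-\delta$ it outputs all of them with additive error at most $\varepsilon$.\footnote{In~\cite{source} all entries are assumed positive. This does not change any of our results; see Appendix~\ref{app:positive}.}
\end{definition}

The load is called maximum cognitive load in~\cite{source}. The two protocols studied there are static, and they are our benchmark.

\begin{example}[Chains and rankings]\label{ex:benchmark}
Let $T_k:=\ln(2Q_k/\delta)/(2\varepsilon^2)$. By Hoeffding's inequality, observing the winner of every $k$-set on $\lceil T_k\rceil$ voters $(\varepsilon,\delta)$-estimates degree $k$. A \emph{chain} finds the winner of one $k$-set, so chains use $\binom mk\lceil T_k\rceil$ voters and have load $k-1$. An \emph{$r$-ranking} sorts $r\ge k$ alternatives. The guarantee of~\cite{source} for $r$-rankings is\footnote{This is the detailed form of~\cite[Theorem~4.5]{source}, given in the appendix of that paper. The statement in its main text treats $r=k$ and has an additional factor $1/(k\log k)$, a constant for fixed $k$.}
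\begin{equation}\label{eq:benchmark}
N_r:=T_k\binom mk\Big/\binom rk\quad\text{voters at load }\Theta(r\log r).
\end{equation}
For fixed $k$ and a load limit $\lambda\le m$, the best of these protocols uses order $(m\log(2\lambda)/\lambda)^k\,T_k$ voters.
\end{example}

\section{Inferring Winners by Transitivity}\label{sec:infer}

In this section there is a single voter, and we ask how many winners can be deduced from a linear number of comparisons. The starting point is the following published result.

\begin{theorem}[Goddard, Kenyon, King, and Schulman~\cite{gkks}]\label{thm:gkks}
There are an absolute constant $C_0$ and a randomized algorithm that, given at most $n$ nonempty subsets of an $n$-element set with an unknown ranking, returns the winner of each subset. The output is always correct, and on every ranking the expected number of comparisons is at most $C_0n$.
\end{theorem}

Reversing all answers gives the same statement for worst elements. For a much longer list of sets, it is natural to apply Theorem~\ref{thm:gkks} to a random sample. The winners of the sample, however, may imply nothing about the other sets.

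\begin{example}
Split the alternatives into two halves, and consider all pairs with one element in each half. If the voter prefers the whole first half to the second, then the outcomes of a sample of these pairs imply the outcome of no other pair. In contrast, the $n-1$ relations between the worst element of the first half and the other alternatives imply all the outcomes.
\end{example}

We therefore strengthen the sampled information in a canonical way. Call an ordered pair $(a,b)$ an \textbf{arc} if $a\succ b$. A set of arcs \textbf{implies} $(a,b)$ if it contains a directed path from $a$ to $b$.

\begin{proposition}\label{prop:stable}
For every ranking of an $n$-element set $W$, there is a map $\Gamma$ from sets of arcs to sets of arcs such that, for every $G$:
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*]\setlength\itemsep{0pt}
\item $\Gamma(G)$ implies every arc of $G$.
\item There is $G^*\subseteq G$ with $|G^*|\le12n$ such that $\Gamma(G')=\Gamma(G)$ whenever $G^*\subseteq G'\subseteq G$.
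\item An algorithm that does not know the ranking computes $\Gamma(G)$ from $G$ with at most $12C_0n$ comparisons in expectation.
\end{enumerate}
\end{proposition}

By (ii), deleting a typical set from a large sample leaves $\Gamma$ unchanged. By (i), the winner of the deleted set can then still be deduced. This leads to the following result. Both proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:certify}
Let $w$ assign nonnegative weights to the nonempty subsets of an $n$-element set, and let $t\ge1$ be an integer. There is a randomized procedure that makes $O(tn)$ comparisons in the worst case and \textbf{resolves} some of the subsets, meaning that it outputs their winners. It never outputs a wrong winner. On every ranking, the expected weight of the unresolved subsets is at most $2^{-t}$ times the total weight.
\end{theorem}

Here and below, the constants in $O(\cdot)$ are absolute. In particular, the sizes of the sets play no role in Theorem~\ref{thm:certify}.

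\section{Optimal Protocols for the Plurality Matrix}\label{sec:protocols}

We now return to a population of voters. We build two protocols from one primitive, and then show that each is optimal in its class. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Window Primitive and Two Protocols}

Winners deduced by transitivity can give biased frequencies, because whether a set is resolved depends on the voter~\cite[Appendix~A.1]{source}. The next primitive selects sets with a probability that is the same for every voter.

\begin{definition}\label{def:window}
Let $r\le m$ and $g\ge1$ be integers. The \textbf{$(r,g)$-window primitive} draws a uniform $r$-subset $R\subseteq\calA$ and an independent uniform index $u\in[g]$. It finds the \textbf{window} $W$, consisting of the alternatives whose rank within $R$ lies in $\bigl((u-1)r/g,\;ur/g\bigr]$, and the set $U$ of those whose rank within $R$ is at most $(u-1)r/g$. A set $S$ is \textbf{active} if $S\subseteq R$, $S\cap U=\emptyset$, and $S\cap W\ne\emptyset$.
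\end{definition}

For any $s$, the best $s$ of $r$ alternatives can be found with $O(r)$ comparisons in the worst case~\cite{blum}. The primitive therefore costs $O(r)$ comparisons. A set $S\subseteq R$ is active exactly when its winner lies in $W$, and that winner is then the winner of $S\cap W$. Hence, for every ranking, a $k$-set is active with probability $q/g$, where $q:=\binom rk/\binom mk$. Also, since $|W|\le\lceil r/g\rceil$,
\begin{equation}\label{eq:size}
|W|\le1\quad\text{or}\quad|W|\le 2r/g .
\end{equation}
Sorting the window gives our first protocol.

\begin{proposition}\label{prop:static}
For all $2\le k\le r\le m$, $g\ge1$, and $\varepsilon,\delta\in(0,1)$, a static protocol $(\varepsilon,\delta)$-estimates degree $k$ with $\lceil 8gN_r\rceil$ voters and load $O\bigl(r+(r\log r)/g\bigr)$.
\end{proposition}

Taking $g=\lceil\log r\rceil$ makes the load linear, at the price of a factor $\log r$ in the number of voters. To remove this factor we replace sorting by Theorem~\ref{thm:certify}. That theorem only controls a weighted average over the sets, whereas every entry must be estimated. We learn suitable weights from earlier voters. It also leaves a bias, which we correct by using narrower windows at higher precision.

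Let $\calF$ be a family of sets, each contained in $R$ with the same probability $q>0$, and let $Q:=\sum_{S\in\calF}|S|$. The main case is the family of all $k$-sets. When $r=m$, any family qualifies, with $q=1$.

\begin{definition}\label{def:query}
Let $j\ge1$ and let $w$ be a probability vector on $\calF$. The \textbf{scale-$j$ query with weights $w$} runs the $(r,2^j)$-window primitive. It gives each nonempty $I\subseteq W$ the total weight of the active sets $S$ with $S\cap W=I$, and applies Theorem~\ref{thm:certify} on $W$ with $t=4j$. An active set $S$ is \textbf{resolved} if $S\cap W$ is resolved, and \textbf{missed} otherwise. At scale $0$ the window is $R$, no question is asked, and every active set is missed.
\end{definition}

Let $J$ be the least integer with $16^J\ge12/\varepsilon$. For $j\in[J]$, put
\[
\Lambda_j:=\ln\frac{2^{j+2}Q}{\delta},\qquad
n_j:=\Bigl\lceil\frac{32^j\Lambda_j}{q}\Bigr\rceil,\qquad
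n'_j:=\Bigl\lceil\frac{1328\,\Lambda_j}{2^jq\varepsilon^2}\Bigr\rceil .
\]

\begin{definition}\label{def:reweighted}
The \textbf{reweighted window protocol} has two phases.
\begin{enumerate}[leftmargin=*]\setlength\itemsep{0pt}
\item \emph{Training.} For each $j\in[J]$, interview $n_j$ new voters in turn. Voter $t$ receives the scale-$j$ query with weights $w_{j,t}(S)$ proportional to $2^{M_{j,t-1}(S)}$, where $M_{j,t-1}(S)$ counts the misses of $S$ among the first $t-1$ of these voters. From then on, the \textbf{trained scale-$j$ query} draws $t$ uniformly from $[n_j]$ and uses the weights $w_{j,t}$. Scale $0$ needs no training.
\item \emph{Estimation.} For each $j\in[J]$, interview $n'_j$ new voters. For each of them draw $R$ and $u\in[2^j]$ uniformly. Run the trained scale-$j$ query on $(R,u)$ and the trained scale-$(j-1)$ query on $(R,\lceil u/2\rceil)$. The two queries have otherwise independent randomness, and neither uses the answers of the other. For every $a\in S\in\calF$, let $Y_i$ indicate that the scale-$i$ query resolves $S$ with winner $a$, and record
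\[
X_j(S,a):=\ind\{S\text{ is active at scale }j\}\,(Y_j-Y_{j-1}).
\]
\end{enumerate}
The output is $\widehat p_S(a):=\sum_{j=1}^J(2^j/q)\,\overline X_j(S,a)$, where $\overline X_j$ is the average over the $n'_j$ voters.
\end{definition}

\begin{theorem}\label{thm:linear}
For all $\varepsilon,\delta\in(0,1)$, the reweighted window protocol $(\varepsilon,\delta)$-estimates the entries $p_S(a)$ with $a\in S\in\calF$. It has load $O(r)$ and uses $O\bigl(\ln(2Q/\delta)/(q\varepsilon^2)\bigr)$ voters. In particular:
\begin{enumerate}[leftmargin=*]\setlength\itemsep{0pt}
\item For all $2\le k\le r\le m$, degree $k$ is estimated with $O(N_r)$ voters and load $O(r)$.
\item The entire plurality matrix is estimated with $O\bigl((m+\ln(1/\delta))/\varepsilon^2\bigr)$ voters and load $O(m)$.
\end{enumerate}
\end{theorem}

Compared with~\eqref{eq:benchmark}, the number of voters has the same order and the load drops by a factor $\log r$. The bound on the load holds in every execution and does not depend on $k$, $\varepsilon$, or $\delta$.

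\subsection{The Trade-off Between Population and Load}

Our main result states that neither protocol can be improved by more than a factor depending on $k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $2\le k\le m$, $\lambda\ge k-1$, $0<\varepsilon\le2^{-k-2}$, and $0<\delta\le1/4$. Put
\[
\lb:=\min\{\lambda,m\},\qquad
\Psi:=\Bigl(\frac m{\lb}\Bigr)^{k}\,\frac{\ln(m/\delta)}{\varepsilon^2}.
\]
Among protocols of load at most $\lambda$ that $(\varepsilon,\delta)$-estimate degree $k$, the least number of voters and the least budget are within a factor $C^k$ of the following values.
\begin{center}\normalfont
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & Voters & Budget\\
\midrule
All protocols & $\Psi$ & $\lb\,\Psi$\\
Static protocols & $\lceil\lb\log(2\lb)/\lambda\rceil\,\Psi$ & $\lb\log(2\lb)\,\Psi$\\
\bottomrule
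\end{tabular}
\end{center}
In each row a single protocol attains both upper bounds, and it does so for all $\varepsilon,\delta\in(0,1)$.
\end{theorem}

The lower bounds hide about $m/k$ weak correlations in the profile, each of which shifts an entry of degree $k$. One voter can be tested for only a small fraction of the possible correlations. All the hidden ones must be found, which accounts for the factor $\ln m$. For static protocols we place the correlations inside consecutive pairs, and show that a fixed questionnaire rarely compares such a pair.

\begin{remark}
The condition $\lambda\ge k-1$ is the threshold of~\cite[Proposition~4.6]{source}. Below it no number of voters suffices at these accuracies (Appendix~\ref{app:threshold}), so every load is covered.
\end{remark}

Theorem~\ref{thm:main} also locates the protocols of Example~\ref{ex:benchmark}. Fix $k$. Chains are optimal up to a constant at the smallest load, and full rankings have the optimal order of budget among static protocols. For growing $\lambda\le m$, however, rankings use order $\log^{k-1}\lambda$ times more voters than the best static protocol, and order $\log^k\lambda$ times more than the best protocol.

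\begin{example}
Take $k=3$, the degree needed for rank variance and divisiveness. Fix $\varepsilon\le1/32$ and $\delta\le1/4$, and allow $m$ comparisons per voter. Rankings use $\Theta(\log^4m)$ voters, the best static protocol uses $\Theta(\log^2m)$, and the best protocol uses $\Theta(\log m)$. The last order cannot be improved even if every voter reports a complete ranking.
\end{example}

\section{Conclusions}

For every fixed degree, we have determined the order of the population and of the budget needed to estimate the plurality matrix under any limit on the load. When interviews can build on each other, a voter who answers $O(r)$ comparisons is as useful for this task as one who ranks $r$ alternatives. When they cannot, a logarithmic factor in the budget is unavoidable, and sorting a random window is optimal.

\textbf{Limitations.} The upper and lower bounds differ by a factor exponential in $k$, and the lower bounds assume $\varepsilon\le2^{-k-2}$. We do not determine the trade-off for large $k$ at coarse accuracy, where low-degree entries already approximate high-degree ones~\cite{rum24}. Our constants are large, so the improvement is asymptotic, and we claim none for a handful of alternatives. We count comparisons and do not bound the platform's computation. As in~\cite{source}, voters are independent and answer according to a strict ranking.

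\appendix

\section{Omitted details}

\subsection{Profiles with positive entries}\label{app:positive}

Suppose a protocol with $N$ voters meets its guarantee on all profiles of full support. Given any profile $\pi$, let $\pi_\eta$ be its mixture with the uniform profile, the latter having weight $\eta$. The entries of $\pi$ and $\pi_\eta$ differ by at most $\eta$, and the laws of the $N$ voters differ by at most $N\eta$ in total variation. Under $\pi$, the error is thus at most $\varepsilon+\eta$ with probability at least $1-\delta-N\eta$. Letting $\eta$ decrease to $0$ gives the guarantee for $\pi$.

\subsection{Loads below the threshold}\label{app:threshold}

Take $S=\{a,b_1,\dots,b_{k-1}\}$ and signs $x_1,\dots,x_{k-1}\in\{\pm1\}$. Give $a$ utility $0$ and $b_i$ utility $ix_i$, and rank the other alternatives last in a fixed order. Each comparison is constant or is decided by one prescribed sign. Consider the two profiles in which $x$ is uniform subject to $\prod_ix_i=1$ and to $\prod_ix_i=-1$. In both, any $k-2$ signs are independent and uniform. A protocol of load at most $k-2$ therefore has the same output law under both. Yet $p_S(a)=\Pr[x_i=-1\text{ for all }i]$ is $0$ in one profile and $2^{2-k}$ in the other. Estimation is impossible when $\varepsilon<2^{1-k}$ and $\delta<1/2$.

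\subsection{Bernstein's inequality}

We use the following standard form. If $\overline X$ is the average of $n$ independent copies of a variable $X$ with $|X|\le1$ and $\E[X^2]\le v$, then for $s>0$,
\begin{equation}\label{eq:bernstein}
\Pr\bigl[\,|\overline X-\E X|>s\,\bigr]\le2\exp\Bigl(-\frac{ns^2}{2v+4s/3}\Bigr).
\end{equation}

\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
Fix enumerations of the elements and of the subsets of $W$, independent of the ranking. The construction works in stages. A stage starts with a set $V\subseteq W$ and a set of current arcs with both ends in $V$. Initially these are $W$ and $G$. We stop when $|V|\le1$, at which point there are no current arcs. A stage has two steps, and each step either \emph{stores} a current arc, which then stops being current, or \emph{replaces} it by one new arc.

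\emph{Step 1.} For $a\in V$, let $K(a)$ consist of the five best elements $b$ such that $(a,b)$ is current, or of all of them if there are fewer than five. Store the arcs $(a,b)$ with $b\in K(a)$. Let $V'$ be the first subset of $V$ of size at most $|V|/2$ that meets every $K(a)$ of size five. Such a subset exists: select each element with probability $1/4$, and add one element from each of these lists that was not met. The expected size of the result is at most $\bigl(1/4+(3/4)^5\bigr)|V|<|V|/2$. When $|K(a)|=5$, let $\phi(a)$ be the first element of $K(a)\cap V'$. Replace every remaining arc $(a,b)$ by $(\phi(a),b)$. This is an arc, since $\phi(a)\in K(a)$ and $b\notin K(a)$. All current arcs now start in $V'$.

\emph{Step 2.} For each $b$ at which a current arc ends, let $\psi(b)$ be the worst element $c$ such that $(c,b)$ is current. Store $(\psi(b),b)$, and replace every other current arc $(c,b)$ by $(c,\psi(b))$. This is an arc, and both its ends lie in $V'$. The next stage starts from $V'$.

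Let $\Gamma(G)$ be the set of all stored arcs. It is a deterministic function of $G$ and the ranking.

\emph{Property (i).} In Step~1, a replaced arc $(a,b)$ is implied by the stored arc $(a,\phi(a))$ and its replacement. In Step~2, a replaced arc $(c,b)$ is implied by its replacement and the stored arc $(\psi(b),b)$. So the stored and current arcs together always imply $G$, and at the end only stored arcs remain.

\emph{Property (iii).} Step~1 takes five applications of Theorem~\ref{thm:gkks} on $V$, where after each application the winner found for a list is deleted from that list. Step~2 takes one application. The sizes $|V|$ sum to at most $2n$ over the stages, so the expected cost is at most $12C_0n$.

\emph{Property (ii).} A stage stores at most $6|V|$ arcs. There are therefore at most $12n$ pairs consisting of a step and an arc stored at that step. Each arc of $G$ goes through a sequence of replacements and is finally stored. For each such pair, put in $G^*$ one arc of $G$ whose sequence ends with that arc being stored at that step.

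Let $G^*\subseteq G'\subseteq G$. We claim that, before each step, the runs on $G'$ and on $G$ have made the same choices, and the current arcs of the run on $G'$ are exactly the current descendants of $G'$ in the run on $G$. This holds initially. Suppose it holds before some step. Then the current arcs of the run on $G'$ form a subset of those of the run on $G$. Since $G'\supseteq G^*$, this subset contains every arc that the run on $G$ stores at this step. In Step~1, the two runs thus have the same lists $K(a)$, hence the same $V'$ and $\phi$. In Step~2, they have the same $\psi$. In either case they store the same arcs and apply the same replacement rule. The claim follows by induction, and so $\Gamma(G')=\Gamma(G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:certify}}

\begin{proof}
It suffices to treat $t=1$. Indeed, repeating that procedure on the weights of the sets still unresolved halves their expected total each time. We may assume that $n\ge2$ and that $w$ is a probability distribution. Fix the ranking. The \emph{star} of a set consists of the arcs from its winner to its other elements.

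Draw $M=48n$ independent sets $S_1,\dots,S_M$ from $w$, and find their winners by $48$ applications of Theorem~\ref{thm:gkks}. Compute $\Gamma$ of the union of their stars. Resolve a set $S$ with winner $a\in S$ whenever the result implies $(a,b)$ for all $b\in S\setminus\{a\}$. Every such output is correct, and the expected number of comparisons is at most $60C_0n$.

Let $S_{M+1}$ be one more independent draw. Let $G$ be the union of all $M+1$ stars, and $G_{-s}$ the union of the stars with index different from $s$. Call $s$ \emph{bad} if $\Gamma(G_{-s})$ does not imply the whole star of $S_s$. The expected unresolved weight is the probability that $M+1$ is bad.

For each arc of the set $G^*$ given by Proposition~\ref{prop:stable}, mark one index whose star contains it. If $s$ is unmarked, then $G^*\subseteq G_{-s}\subseteq G$. Hence $\Gamma(G_{-s})=\Gamma(G)$, which implies the star of $S_s$. So at most $12n$ indices are bad. By symmetry every index is bad with the same probability, which is at most $12n/(M+1)<1/4$.

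Finally, abort without resolving anything if more than $240C_0n$ comparisons would be needed. By Markov's inequality this has probability at most $1/4$. The expected unresolved weight is then at most $1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:static}}

\begin{proof}
Apply the $(r,g)$-window primitive independently to each of $N=\lceil8gN_r\rceil$ voters, and sort the window. The protocol is static, and the bound on the load follows from~\eqref{eq:size}. For an entry $(S,a)$, let $X$ indicate that $S$ is active with winner $a$. Then $\E X=\E[X^2]=(q/g)\,p_S(a)$. Output $(g/q)\overline X$. By~\eqref{eq:bernstein} with $v=q/g$ and $s=\varepsilon q/g$, the error exceeds $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2q/(4g))$. Since $N_r=T_k/q$, this is at most $\delta/Q_k$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

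Write $q_j:=q2^{-j}$ for the probability that a set is active at scale $j$, and let $\gamma_j:=16^{-j}q_j=q32^{-j}$. We first show that training turns a guarantee on average into a guarantee for every set.

\begin{lemma}\label{lem:training}
Fix $j\in[J]$. With probability at least $1-2^{-j-2}\delta$ over the training phase, the following holds for every $S\in\calF$: the trained scale-$j$ query misses $S$ on a new voter with probability at most $6\gamma_j$.
\end{lemma}

\begin{proof}
We drop the index $j$. Let $f_S(w)$ be the probability that the query with weights $w$ misses $S$ on a new voter. The active sets have expected weight $q_j$, so Theorem~\ref{thm:certify} gives
\[
\sum_{S\in\calF}w(S)f_S(w)\le\gamma\qquad\text{for every probability vector }w.
\]
Let $\Phi_t:=\sum_S2^{M_t(S)}$. Then $\Phi_t=\Phi_{t-1}\bigl(1+\sum_Sw_t(S)\ind\{S\text{ is missed on voter }t\}\bigr)$. Taking conditional expectations gives $\E\Phi_n\le|\calF|(1+\gamma)^n\le|\calF|e^{\gamma n}$.

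Put $\mu_S:=\sum_{t=1}^nf_S(w_t)$. The trained query misses $S$ with probability $\mu_S/n$. Given the past, $2^{-(M_t(S)-M_{t-1}(S))}$ has mean $1-f_S(w_t)/2\le e^{-f_S(w_t)/2}$. Therefore $\E[2^{-M_n(S)}e^{\mu_S/2}]\le1$. By the Cauchy--Schwarz inequality,
\[
\E\sum_Se^{\mu_S/4}
\le\Bigl(\E\sum_S2^{M_n(S)}\Bigr)^{1/2}\Bigl(\E\sum_S2^{-M_n(S)}e^{\mu_S/2}\Bigr)^{1/2}
\le|\calF|\,e^{\gamma n/2}.
\]
Markov's inequality yields $\Pr[\max_S\mu_S>6\gamma n]\le|\calF|e^{-\gamma n}$. This is at most $2^{-j-2}\delta$, because $\gamma n\ge\Lambda_j$ and $|\calF|\le Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Load.} A scale-$j$ query spends $O(r)$ comparisons on finding its window. If $|W|\le1$ it needs no others. Otherwise, by~\eqref{eq:size}, it spends $O(j|W|)=O(j2^{-j}r)=O(r)$ more. Each voter receives at most two queries.

\emph{Bias.} Except with probability $\delta/4$, the conclusion of Lemma~\ref{lem:training} holds for all $j\in[J]$. Condition on such an outcome of the training phase. The same conclusion holds at scale $0$, where a set is missed with probability $q=\gamma_0$. Fix an entry $(S,a)$ and define $P_j:=\E[Y_j]/q_j$, so that $P_0=0$. This is well defined, since the scale-$j$ query has the same law whether it is paired with scale $j-1$ or with scale $j+1$. The probability that $S$ is active at scale $j$ and has winner $a$ is $q_jp_S(a)$. On that event $Y_j=1$ unless $S$ is missed, and outside it $Y_j=0$. Hence
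\begin{equation}\label{eq:bias}
0\le p_S(a)-P_J\le6\gamma_J/q_J=6\cdot16^{-J}\le\varepsilon/2 .
\end{equation}

\emph{Moments of a correction.} Consider a voter used for $X_j$. Condition on the ranking, on $R$, on $\lceil u/2\rceil$, and on the randomness of the scale-$(j-1)$ query. This fixes the outcome of that query. Its window is the disjoint union of two scale-$j$ windows, and $u$ still selects each with probability $1/2$. So a set that is active at scale $j-1$ is active at scale $j$ with conditional probability $1/2$, and no other set is active at scale $j$. It follows that
\[
\E X_j=q_jP_j-\tfrac12q_{j-1}P_{j-1}=q_j(P_j-P_{j-1}).
\]
If $X_j\ne0$, then $S$ is active at scale $j$ and one of the two queries misses it. Thus
\[
\E[X_j^2]\le6\gamma_j+\tfrac12\cdot6\gamma_{j-1}=102\gamma_j .
\]

\emph{Concentration.} The minimality of $J$ gives $16^J\le192/\varepsilon$. Apply~\eqref{eq:bernstein} with $v=102\gamma_j$ and $s=q_j\varepsilon2^{-j-1}$. Since $8^j\le192/\varepsilon$,
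\[
\frac{2v+4s/3}{s^2}=\frac{816}{2^jq\varepsilon^2}+\frac{8\cdot4^j}{3q\varepsilon}\le\frac{1328}{2^jq\varepsilon^2}.
\]
By the choice of $n'_j$, we have $|\overline X_j/q_j-(P_j-P_{j-1})|\le\varepsilon2^{-j-1}$ except with probability $2e^{-\Lambda_j}$. These probabilities sum to at most $\delta/2$ over all entries and scales. When no exception occurs, summing over $j$ gives $|\widehat p_S(a)-P_J|\le\varepsilon/2$. With~\eqref{eq:bias}, all errors are at most $\varepsilon$ with probability at least $1-\delta$.

\emph{Number of voters.} We have $64^j\le(192/\varepsilon)^2$ and $\Lambda_j\le(j+2)\ln(2Q/\delta)$. Consequently,
\[
\sum_{j=1}^J(n_j+n'_j)\le2J+(192^2+1328)\,\frac{\ln(2Q/\delta)}{q\varepsilon^2}\sum_{j\ge1}\frac{j+2}{2^j}
=O\Bigl(\frac{\ln(2Q/\delta)}{q\varepsilon^2}\Bigr).
\]
For item~1, take the family of $k$-sets, for which $Q=Q_k$ and $N_r=T_k/q$. For item~2, take $r=m$ and all sets of size at least $2$, for which $q=1$ and $Q\le m2^m$.
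\end{proof}

\subsection{Two lemmas for the lower bounds}

The first lemma concerns an auxiliary problem. Fix integers $h\ge1$ and $\ell\ge d\ge0$, and a number $0<\beta\le3/4$. A \emph{parameter} is a vector $\theta=(\theta_1,\dots,\theta_h)$ in which each $\theta_i$ is either the symbol $\bot$ or a $d$-subset of $[\ell]$. Under $\theta$, each voter independently holds signs $(x,y)\in\{\pm1\}^\ell\times\{\pm1\}^h$ with probability
\begin{equation}\label{eq:law}
2^{-\ell-h}\prod_{i:\,\theta_i\ne\bot}\bigl(1+\beta y_ix_{\theta_i}\bigr),\qquad\text{where }x_I:=\prod_{b\in I}x_b\text{ and }x_\emptyset:=1 .
\end{equation}
The voter's ranking is a fixed function of the signs. For each pair of alternatives, at most two prescribed signs decide the comparison, and we say that asking it \emph{reads} these signs. Let $D_i$ be the number of voters whose sign $y_i$ is read, and let $D:=\sum_iD_i$. Under the \emph{prior}, the coordinates of $\theta$ are independent, and each is $\bot$ with probability $1/2$ and a uniform $d$-subset otherwise.

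\begin{lemma}\label{lem:parity}
Let $\delta\le1/4$. Suppose that a protocol of load at most $\lambda$ outputs $\widehat\theta$ with $\Pr_\theta[\widehat\theta=\theta]\ge1-\delta$ for every $\theta$. Then, for $\theta$ drawn from the prior,
\[
\E D\ge\frac{h\Lambda}{8\beta^2\rho},\qquad\text{where }
\Lambda:=\ln\frac{\max\{1,h/2\}}{\delta},\quad
\rho:=\min\Bigl\{1,\ \sum_{s=0}^d\binom{2\lambda}s\Big/\binom\ell d\Bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{Changing one coordinate.} Fix $\theta$ and $i$ with $\theta_i=\bot$. For a $d$-set $I$, let $\theta'$ be obtained by changing $\theta_i$ to $I$. The \emph{record} of an execution consists of the seed, the values of all signs read, and, for every sign $y_{i'}$ read with $\theta_{i'}\ne\bot$, the parity $x_{\theta_{i'}}$ of the same voter. We use this same definition under $\theta$ and under $\theta'$. It does not depend on $I$. The record determines the questions, the answers, and the output. Let $\KL(\theta,i,I)$ be the Kullback--Leibler divergence of its law under $\theta$ with respect to its law under $\theta'$.

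Given the seed, the event that the record takes a given value is the event that each voter has the recorded signs and parities. Under $\theta$, the voters therefore remain independent given the record. Consider one voter. On this event, the factors of~\eqref{eq:law} that belong to read signs $y_{i'}$ are constant. Summing over the unread signs $y_{i'}$ removes the other factors. So $x$ is conditionally uniform on the solutions of at most $2\lambda$ parity equations, at most one for each sign read. Moreover, $y_i$ appears in no factor. If it is unread, it is conditionally uniform and independent of $x$.

For voter $t$, let $Z_t$ be the conditional mean under $\theta$ of that voter's $y_ix_I$, given the record. By the previous paragraph, $Z_t\in\{-1,0,1\}$. It is nonzero exactly when $y_i$ was read and the indicator vector of $I$ lies in the span, over $\mathbb F_2$, of the voter's parity equations. Also $\E_\theta Z_t=\E_\theta[y_ix_I]=0$, so the values $1$ and $-1$ are equally likely. The likelihood ratio of $\theta'$ to $\theta$ is $1+\beta y_ix_I$ for one voter. By conditional independence, the likelihood ratio of the record is $\prod_t(1+\beta Z_t)$. Hence
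\begin{equation}\label{eq:kl}
\KL(\theta,i,I)=-\tfrac12\ln(1-\beta^2)\sum_t\Pr_\theta[Z_t\ne0]\le\beta^2\sum_t\Pr_\theta[Z_t\ne0],
\end{equation}
where we used $-\ln(1-z)\le2z$ for $0\le z\le9/16$.

\emph{Averaging.} A subspace of $\mathbb F_2^\ell$ of dimension at most $2\lambda$ projects injectively onto some set of at most $2\lambda$ coordinates. Projection does not increase Hamming weight. The subspace thus contains at most $\sum_{s\le d}\binom{2\lambda}s$ vectors of weight $d$. Averaging~\eqref{eq:kl} over a uniform $I$ therefore gives at most $\beta^2\rho\,\E_\theta D_i$.

Now draw $i$ uniformly from $[h]$, draw $\theta$ from the prior conditioned on $\theta_i=\bot$, and draw $I$ uniformly. The conditioning event has probability $1/2$, so
\begin{equation}\label{eq:klupper}
\E\,\KL(\theta,i,I)\le\frac{2\beta^2\rho}{h}\,\E D .
\end{equation}

\emph{The information required.} Under the same draw, let $\alpha$ be the mean of $\Pr_\theta[\widehat\theta=\theta]$, and let $\alpha'$ be the mean of $\Pr_{\theta'}[\widehat\theta=\theta]$. Then $\alpha\ge3/4$ and $\alpha'\le\delta$. Given $i$, the parameter $\theta'$ follows the prior conditioned on $\theta'_i\ne\bot$. Thus, with $\vartheta$ drawn from the prior,
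\[
\alpha'=\frac2h\,\E\sum_{i:\,\vartheta_i\ne\bot}\Pr_\vartheta\bigl[\widehat\theta\text{ equals }\vartheta\text{ with coordinate }i\text{ changed to }\bot\bigr]\le\frac{2\delta}h,
\]
because the events in the sum are disjoint and each is an error. Hence $\ln(1/\alpha')\ge\Lambda\ge2\ln2$. By data processing and the joint convexity of the divergence, $\E\,\KL(\theta,i,I)$ is at least the divergence between Bernoulli laws with means $\alpha$ and $\alpha'$. Therefore
\[
\E\,\KL(\theta,i,I)\ge\alpha\ln(1/\alpha')-\ln2\ge\tfrac34\Lambda-\tfrac12\Lambda=\Lambda/4 .
\]
Combining this with~\eqref{eq:klupper} proves the lemma.
\end{proof}

The second lemma bounds how often a fixed questionnaire compares two consecutive alternatives.

\begin{lemma}\label{lem:adjacent}
Run a comparison tree of depth at most $\lambda$, with $\lambda\ge1$, on a uniformly random ranking of $m\ge2$ alternatives. Let $c$ be the number of comparisons made, and let $A$ be the number of distinct compared pairs that are consecutive in the ranking. Then
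\[
\E A\le\frac{16\lb}{m\log(2\lb)}\,\E c .
\]
\end{lemma}

\begin{proof}
Generate the ranking from independent uniform utilities in $[0,1]$. List the alternatives as $z_1,\dots,z_m$ in the order in which the tree first mentions them, followed by those never mentioned. Use a fixed order to break ties. The identity of $z_s$ is determined by the utilities of $z_1,\dots,z_{s-1}$. The utilities of $z_1,\dots,z_m$ are therefore again independent and uniform.

Let $n:=\min\{2\lambda,m\}$, and let $\sigma$ be the ranking of $[n]$ induced by $z_1,\dots,z_n$. It is uniform, and it determines the execution. Let $A'$ count the distinct compared pairs that are consecutive in $\sigma$. Insert $z_{n+1},\dots,z_m$ one at a time. Given $\sigma$, a consecutive pair stays consecutive with probability $\prod_{s=n}^{m-1}s/(s+1)=n/m$. Thus $\E A=(n/m)\,\E A'$.

For each comparison, write down its answer and whether the pair is consecutive in $\sigma$. This gives a word $\omega$ of length $c$ over four letters. The possible words form a prefix-free set, so the entropy of $\omega$ is at most $2\,\E c$ bits. The word determines $A'$ ordered consecutive pairs, which join $[n]$ into $n-A'$ blocks. At most $(n-A')!$ values of $\sigma$ are consistent with it. By the chain rule for entropy,
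\[
\log n!\le2\,\E c+\E\log(n-A')! .
\]
The ratio $n!/(n-A')!$ is the product of the $A'$ largest factors of $n!$, so it is at least $(n!)^{A'/n}\ge n^{A'/2}$. Hence $\E A'\le4\,\E c/\log n$. Finally, $n\le2\lb$, and $n\ge\max\{2,\lb\}$ gives $\log n\ge\frac12\log(2\lb)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $L:=\ln(m/\delta)/\varepsilon^2$.

\emph{Upper bounds.} Since $2\le Q_k\le m^k$, we have $1/2\le T_k\le kL$. Let $C_1\ge1$ be an absolute constant such that the loads in Theorem~\ref{thm:linear} and Proposition~\ref{prop:static} are at most $C_1r$ and $C_1(r+(r\log r)/g)$, respectively.

If $\lambda<2C_1k$, use chains. They are static and have load $k-1\le\lb$. Since $\binom mk\le(em/k)^k\le(2eC_1m/\lb)^k$, they satisfy all four upper bounds.

Otherwise, put $r:=\min\{m,\lfloor\lambda/(2C_1)\rfloor\}$. Then $r\ge k$ and $\lb/(4C_1)\le r\le\lb$, so
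\[
N_r\le(em/r)^k\,T_k\le k(4eC_1)^k\,\Psi .
\]
Theorem~\ref{thm:linear} gives load at most $\lambda$, with $O(N_r)$ voters and budget $O(\lb N_r)$. This proves the upper bounds of the first row. For the second row, apply Proposition~\ref{prop:static} with $g:=\lceil2C_1\lb\log(2\lb)/\lambda\rceil$. The load is at most $\lambda/2+\lambda/2$. There are $O(gN_r)$ voters, and the budget is $O\bigl(r(g+\log r)N_r\bigr)=O\bigl(\lb\log(2\lb)N_r\bigr)$.

\emph{Parameters for the lower bounds.} We apply Lemma~\ref{lem:parity} with
\[
h:=\lfloor m/k\rfloor,\qquad\beta:=3\cdot2^k\varepsilon\le3/4,\qquad d\in\{k-1,k-2\},\qquad\ell:=m-(k-d)h .
\]
Then $\ell\ge dm/k\ge d$. If $d\ge1$, we have $\binom\ell d\ge(m/k)^d$ and $k/d\le3$. Since $2\lambda\ge d$, we also have $\sum_{s\le d}\binom{2\lambda}s\le(2e\lambda/d)^d$. Therefore
\[
\rho\le\min\{1,(6e\lambda/m)^d\}\le(17\lb/m)^d,
\]
and this also holds for $d=0$. Next, $h\ge m/(2k)$ and $\Lambda\ge\ln4$ give $\ln(m/\delta)\le\ln(4k)+\Lambda\le2k\Lambda$. So every protocol of load at most $\lambda$ that recovers $\theta$ with probability at least $1-\delta$ satisfies
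\begin{equation}\label{eq:reads}
\E D\ge\kappa\,m\Bigl(\frac m{\lb}\Bigr)^dL,\qquad\text{where }\kappa:=\frac1{288\,k^2\,68^k}.
\end{equation}
We will use the following consequence of~\eqref{eq:law}. For a $d$-set $I$, the signs $y_i$ and $(x_b)_{b\in I}$ have the joint law
\begin{equation}\label{eq:marginal}
2^{-d-1}\bigl(1+\beta\,\ind\{\theta_i=I\}\,y_ix_I\bigr).
\end{equation}
Indeed, a $d$-set $\theta_i\ne I$ contains an index outside $I$, and summing over that sign removes the correlation.

\emph{Lower bounds for all protocols.} Take $d=k-1$, and name the alternatives $a_1,\dots,a_h,b_1,\dots,b_\ell$. A voter ranks them in four tiers,
\[
\{a_i:y_i=1\}\ \succ\ \{b_s:x_s=1\}\ \succ\ \{a_i:y_i=-1\}\ \succ\ \{b_s:x_s=-1\},
\]
and by index within each tier. A comparison reads the signs of its two alternatives. Let $S=\{a_i\}\cup\{b_s:s\in I\}$ with $|I|=k-1$. Then $a_i$ wins $S$ exactly when $y_i=1$ or all $k$ signs equal $-1$. By~\eqref{eq:marginal},
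\[
p_S(a_i)=\tfrac12+2^{-k}+(-1)^k\,3\varepsilon\,\ind\{\theta_i=I\}.
\]
Estimates with error at most $\varepsilon$ thus determine $\theta$, and~\eqref{eq:reads} gives $\E D\ge\kappa\lb\Psi$. In every execution $D\le2B$ and $D\le N\min\{2\lambda,h\}\le2\lb N$. Hence $N\ge\kappa\Psi/2$ and $B\ge\kappa\lb\Psi/2$.

\emph{Lower bounds for static protocols.} Take $d=k-2$. Assign the names $a_1,a'_1,\dots,a_h,a'_h,b_1,\dots,b_\ell$ to the alternatives by an arbitrary bijection. A voter's ranking is
\[
\{b_s:x_s=1\}\ \succ\ \{a_1,a'_1\}\ \succ\ \cdots\ \succ\ \{a_h,a'_h\}\ \succ\ \{b_s:x_s=-1\}.
\]
The first and last tiers are ordered by index, and $a_i\succ a'_i$ exactly when $y_i=1$. A comparison reads $x_s$ if it involves $b_s$. It reads $y_i$ only if it compares $a_i$ with $a'_i$, and these two are always consecutive. For $S=\{a_i,a'_i\}\cup\{b_s:s\in I\}$ with $|I|=k-2$, equation~\eqref{eq:marginal} gives
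\[
p_S(a_i)=2^{1-k}+(-1)^k\,6\varepsilon\,\ind\{\theta_i=I\}.
\]
For every bijection, the estimates again determine $\theta$, so~\eqref{eq:reads} holds. It therefore also holds on average over a uniformly random bijection, independent of everything else.

Condition on $\theta$ and on the seed. Because the protocol is static, each voter now faces a fixed comparison tree. Because the bijection is uniform, each voter's ranking is marginally uniform. The number of signs $y_i$ read from a voter is at most the number of consecutive pairs compared. Summing Lemma~\ref{lem:adjacent} over the voters and removing the conditioning, we obtain
\[
\kappa\,m\Bigl(\frac m{\lb}\Bigr)^{k-2}L\ \le\ \E D\ \le\ \frac{16\lb}{m\log(2\lb)}\,B .
\]
Thus $B\ge(\kappa/16)\,\lb\log(2\lb)\,\Psi$. We also have $N\ge B/\lambda$, and $N\ge\kappa\Psi/2$ from the bound for all protocols. Since $\max\{1,z\}\ge\lceil z\rceil/2$, these give $N\ge(\kappa/32)\lceil\lb\log(2\lb)/\lambda\rceil\Psi$. As $32/\kappa\le C^k$ for an absolute constant $C$, the proof is complete.
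\end{proof}

\end{document}
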